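# SCORE MATCHING ALONE GIVES DISTRIBUTION-FREE COVERAGE AT THE OPTIMAL RATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Prediction intervals read off the samples of a conditional diffusion model often have nearly nominal coverage without any conformal correction. Existing theory explains this when the model has learned the true conditional distribution, which under smoothness assumptions takes a sample size exponential in the number of features. We show that coverage does not require learning the distribution. We minimize a complexity-penalized denoising loss in about $\log n$ stages, each extending the network on a fresh batch. For every distribution of the features and a scalar response, resolved to within $1/n$, the intervals have coverage error $\widetilde O(\sqrt{k/(n\mu)})$. This holds simultaneously at all levels and on all subpopulations of mass $\mu$ recognized by a network of size $k$. Training uses no information about the subpopulations or the level, and the feature dimension enters only through logarithms. The rate is minimax optimal up to logarithms. We also prove that a single stage cannot beat $(k/n)^{1/3}$, up to logarithms, at any penalty level.

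## 1 INTRODUCTION

A prediction interval is useful when its stated coverage can be trusted for the population on which it is used. That population may be a small part of the training population, and it is often unknown at training time. Conformal methods provide such guarantees through a calibration step designed for a chosen level and a chosen family of groups.

Conditional diffusion models offer a more direct route: train by score matching, generate responses at the new input, and report sample quantiles (Han et al., 2022). The paper *Capturing Uncertainty in Regression via Conditional Diffusion Models*, cited below as [CDM], analyzes this procedure for Gaussian noise and $\beta$-Hölder mean and scale functions of $d$ features. It bounds the coverage error at $x$ by a term of order $\mathcal T(x)\,n^{-\beta/(4(d+\beta+1))}$, up to logarithms, where $\mathcal T$ is a distribution shift coefficient.

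The experiments in [CDM] go well beyond that bound. Uncalibrated 95% intervals cover 96.0% of responses with $d=90$ and 94.2% with $d=279$. In such dimensions, arguments that pass through nonparametric estimation of the score say nothing. This raises the following question:

*Does score matching produce valid prediction intervals even when the conditional distribution cannot be learned, and can it do so as efficiently as explicit calibration?*

We answer both parts affirmatively, with three contributions. 1) We prove that staged score matching gives distribution-free, group-conditional coverage at the rate $\sqrt{k/(n\mu)}$ for networks with attention (Theorem 4.2). Plain ReLU networks attain a dimension-free polynomial rate (Theorem 4.4). 2) We show that the same model is accurate wherever a small network is. Under the assumptions of [CDM], its average pointwise coverage error is of order $n^{-\beta/(2\beta+d)}$ up to logarithms (Theorem 4.3). 3) We prove that the coverage rate is optimal and that one-stage training misses it by a polynomial factor (Theorem 4.5).

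The closest earlier idea is that of Błasiok et al. (2024). They show that size-penalized minimizers of the *population* squared loss are multicalibrated, because a calibration failure could be repaired by a few extra units. Their analysis does not treat sample complexity. We add a staged procedure that reaches the optimal sample complexity, and a way to repair a *sampler* through its denoising loss at small additive cost.

**Notation** The letter $C$ denotes absolute constants, and $\widetilde O$ hides a factor $C\log^C(nd)$. The sample size $n$ exceeds an absolute constant. We write $\xi$ for a standard normal variable, and TV and KL for total variation and relative entropy.

## 2 RELATED WORK ON COVERAGE AND CALIBRATION

Statistical guarantees for conditional diffusion models, including minimax ones, are derived from score accuracy under smoothness assumptions (Fu et al., 2024; Tang et al., 2025; Chang et al., 2026). In our main theorem the learned score may be far from the true one.

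Pointwise conditional coverage is impossible without assumptions (Vovk, 2012; Barber et al., 2021), which motivates group-conditional coverage (Jung et al., 2023; Gibbs et al., 2025). Square-root rates are known for quantile regression on a prescribed finite-dimensional family (Areces et al., 2024; Bairaktari et al., 2025; Duchi, 2025). Our minimax lower bound is a version of the one in Areces et al. (2024).

Multicalibration and outcome indistinguishability (Hébert-Johnson et al., 2018; Dwork et al., 2021) allow general families of tests and transfer to shifted populations (Kim et al., 2022). Optimal sample complexities were recently obtained by algorithms that enforce the tests explicitly, for randomized predictors (Collina et al., 2026) and deterministic ones (Noarov & Roth, 2026). Cao & Vempala (2025) derive indistinguishability from next-token loss minimization. To our knowledge, no published result obtains the optimal rate from loss minimization alone.

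Our proofs borrow several tools. The penalty follows Barron & Cover (1991). The stages are inspired by recursive regularization and localization in convex optimization (Allen-Zhu, 2018; Foster et al., 2019; Feldman et al., 2020), and the midpoint argument is related to Audibert (2007). We also use the variational bound for diffusions (Song et al., 2021), the diffusion classifier (Li et al., 2023), and the mismatched estimation identity (Verdú, 2010).

## 3 STAGED SCORE MATCHING FOR PREDICTION INTERVALS

We observe $n$ independent copies of $(X,Y)\in\mathbb R^d\times[0,1)$. Any real response can be brought into this range by an increasing map. Let $N\in[n,2n)$ be a power of two and $\mathcal A=\{0,1/N,\dots,1-1/N\}$. Put
$$A=\lfloor NY\rfloor/N,\qquad Y^\circ=A+V/N,$$
where $V$ is independent and uniform on $[0,1)$. Thus $|Y^\circ-Y|<1/n$. This dithering breaks ties when $Y$ has atoms.

We index noise by the signal-to-noise ratio $\gamma$, as in Montanari (2023), and set $Z_\gamma=\gamma A+W_\gamma$ for a Wiener process $W$. Then $Z_\gamma/\sqrt{\gamma(1+\gamma)}$ has the law of the Ornstein–Uhlenbeck process of [CDM] at time $\log(1+1/\gamma)$. Set
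$$J=N^4,\qquad \gamma_j=j/N,\qquad \Gamma=\gamma_J=N^3,\qquad r=\log_2N .$$
Let $[z]$ be the multiple of $N^{-4}$ in $[-2\Gamma,2\Gamma]$ nearest to $z$. The pairs $([z],j)$ with $1\le j<J$ form a finite set $\mathcal G$ of *tokens*.

A score network $s$ predicts the noise by a value $s(x,z,j)\in[-r,r]$ at each token. Its denoising loss is
$$\ell(x,a;s)=\sum_{j=1}^{J-1}\frac1{2j}\,\mathbb E_\xi\Big(s\big(x,[\gamma_ja+\sqrt{\gamma_j}\,\xi],j\big)-\xi\Big)^2\ \le\ b:=(r+1)^2\log J. \tag{3.1}$$
Up to normalization, this is the objective of [CDM] discretized in $\gamma$. Write $\mathcal L(s)=\mathbb E\,\ell(X,A;s)$.

The sampler starts at $\widetilde Z_0=0$ and takes Euler steps with independent standard normal $\xi_j$:
$$\widetilde Z_{j+1}=\widetilde Z_j+\frac{D_j(\widetilde Z_j)}N+\frac{\xi_j}{\sqrt N},\qquad D_0=0,\quad D_j(z)=\frac z{\gamma_j}-\frac{s(x,[z],j)}{\sqrt{\gamma_j}}. \tag{3.2}$$
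It rounds $\widetilde Z_J/\Gamma$ to the nearest $\widetilde A\in\mathcal A$ and returns $\widetilde Y$ uniform on $[\widetilde A,\widetilde A+1/N)$. Let $Q_x$ be the law of $\widetilde A$ and $F_x$ the distribution function of $\widetilde Y$. The latter is continuous and strictly increasing on $[0,1]$.

**Definition 3.1** (Networks and blocks). A *network* is a finite sequence of nodes. Each node is a matrix whose rows and columns are indexed by $\mathcal A$, $\mathcal G$, or a single point. The inputs are the scalars $1,x_1,\dots,x_d$ and the coordinate columns $(a)_{\mathcal A}$, $(z)_{\mathcal G}$, $(j)_{\mathcal G}$. Each node applies one of
$$U+U',\quad U-U',\quad U/2,\quad \mathrm{ReLU}(U),\quad U\odot U',\quad UU',\quad U^\top,\quad \mathrm{softmax}(U)$$
to inputs or earlier nodes. Entrywise operations broadcast over single-point indices, and softmax acts on each column.

A *score network* ends in a column indexed by $\mathcal G$, which is clipped to $[-r,r]$ to give $s(x,\cdot,\cdot)$. A *block* $B$ is a possibly empty sequence of $|B|$ further nodes, and $s\oplus B$ is the extended network.

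A weight with $p$ binary digits takes $O(p)$ nodes. The class therefore contains ReLU networks and attention layers with weights shared across tokens.

The description length $K(B)$ charges $\log16$ for each node and $\log(2(d+4))$ for each operand that is an input. An operand $o$ nodes back costs $\log(2o(o+1))$. Summing $\exp(-\text{cost})$ over the choices for one node gives at most $1/2$. Hence
$$K(B\oplus B')=K(B)+K(B'),\qquad K(B)\ge|B|,\qquad \sum_{B\ne\emptyset}e^{-K(B)}\le1. \tag{3.3}$$

---

**Algorithm 1** Prediction Intervals by Staged Score Matching

**Require:** Training data, test point $x$, integers $M$ and $1\le l\le M/2$; the level is $\alpha=2l/(M+1)$.

1. Form $R=\lceil\log n\rceil$ disjoint batches of size $n_0=\lfloor n/R\rfloor$. Let $\widehat{\mathcal L}_i$ be the average of (3.1) on batch $i$.
2. Let $s_0$ be the one-node zero network. Put $\lambda_0=2^{14}bR^2/n_0$ and $\lambda_i=(1+1/R)^i\lambda_0$.
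3. For $i=1,\dots,R$, set $s_i=s_{i-1}\oplus B_i$, where $B_i$ minimizes $\widehat{\mathcal L}_i(s_{i-1}\oplus B)+\lambda_iK(B)$ over blocks that yield a score network.
4. Draw $M$ responses at $x$ from (3.2) with $\widehat s=s_R$.
5. **return** the interval $\widehat C(x)=[\widetilde Y_{(l)},\widetilde Y_{(M+1-l)}]$ between order statistics.

---

Minimizers exist because only finitely many blocks have $K(B)\le b/\lambda_i$. For the same reason $|\widehat s|\le1+Rb/\lambda_0\le n$. Ties are broken in a fixed order.

## 4 THEORY

We make no assumption on the law of $(X,Y)$. Instead, the guarantee depends on the complexity of the subpopulation on which coverage is measured.

**Definition 4.1** (Groups). A *group of size $k$* is a function $w:\mathbb R^d\to[0,1]$ computed by at most $k$ nodes from the inputs and the nodes of $\widehat s$. Its mass is $\mu_w=\mathbb E\,w(X)$, assumed positive. We write $\mathbb P_w$ and $\mathbb E_w$ when the law of a fresh pair $(X,Y)$ is reweighted by $w(X)/\mu_w$, with the training data held fixed.

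### 4.1 COVERAGE GUARANTEE

**Theorem 4.2.** For every law of $(X,Y)$ and every $\delta\in(0,1)$, the following holds with probability at least $1-\delta$ over the training data. Simultaneously for all $k\ge1$ and all groups $w$ of size $k$,
$$\sup_{\tau\in[0,1]}\Big|\mathbb P_w\big[F_X(Y^\circ)\le\tau\big]-\tau\Big|=\widetilde O\left(\sqrt{\frac{k+\log(1/\delta)}{n\mu_w}}\right). \tag{4.1}$$
The same bound holds for $\big|\mathbb P_w[Y^\circ\in\widehat C(X)]-(1-\alpha)\big|$ for all $M$ and $l$, where the probability includes the generated samples.

The result transfers to $Y$ itself. For every distribution, widening $\widehat C$ by $1/n$ on each side gives the lower bound on coverage. If $Y$ has conditional density at most $p_{\max}$, the two-sided bound holds without widening, with an extra $4p_{\max}/n$.

Groups may overlap and may use features learned during training. They also describe covariate shifts: if a test population has density ratio $\Lambda w$ for a constant $\Lambda$, then $\mu_w=1/\Lambda$. Its coverage error is of order $\sqrt{\Lambda k/n}$, with no reweighting during training.

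The next theorem shows that the model also learns the conditional distribution wherever a small network can. Let $P_x$ be the law of $A$ given $X=x$. Then $\mathrm{TV}(P_x,Q_x)$ bounds the coverage error for $Y^\circ$ at the point $x$.

**Theorem 4.3.** On the same event, for every group $w$ of size $k$ and every family of distributions $p_x$ on $\mathcal A$ computed by $k$ nodes,
$$\mathbb E_w\mathrm{TV}(P_X,Q_X)\le2\,\mathbb E_w\mathrm{TV}(P_X,p_X)+\widetilde O\left(\sqrt{\frac{k+\log(1/\delta)}{n\mu_w}}\right).$$

In particular, consider the model of [CDM]. The response is $f(X)+g(X)\xi$, where $f$ and $g$ have bounded $\beta$-Hölder norms, $g\ge g_{\min}>0$, and $X$ is sub-Gaussian. Rescale the response by $y\mapsto\frac12+y/r$ and truncate it to $[0,1-1/N]$. Then, with probability at least $1-1/n$,
$$\mathbb E\,\mathrm{TV}(P_X,Q_X)\le n^{-\beta/(2\beta+d)}(\log n)^{c},$$
where $c$ depends only on $d$ and the constants in these assumptions.

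Attention is needed only for the sharp rate. A *plain* network uses the first four operations of Definition 3.1 and omits the input $(a)_{\mathcal A}$. It is an ordinary ReLU network of $(x,z,j)$. Nodes that depend on $(z,j)$ must be recomputed at every sampling step, and we penalize them more heavily.

**Theorem 4.4.** There are absolute constants $c_0,c_1>0$ with the following property. Run Algorithm 1 over plain networks, with $N\in[n^{c_0},2n^{c_0})$ a power of two. Add $N|\mathcal G|$ to $K$ for each node that depends on $(z,j)$. Then Theorem 4.2 holds for plain groups with the bound
$$\widetilde O\Big(\mu_w^{-1/2}\Big[\sqrt{(k+\log(1/\delta))/n}+n^{-c_1}\Big]\Big).$$

For the lower bounds, let $\mathcal C(x)$ be any interval-valued function and define
$$\mathrm{Err}_k(\mathcal C)=\sup_w\sqrt{\mu_w}\,\big|\mathbb P_w[Y^\circ\in\mathcal C(X)]-(1-\alpha)\big|.$$
The supremum is over groups of size $k$ that read only the inputs. Write $\mathcal C_s(x)=[F_x^{-1}(\alpha/2),F_x^{-1}(1-\alpha/2)]$ for the exact interval of a score network $s$. Theorem 4.2 gives $\mathbb E\,\mathrm{Err}_k(\mathcal C_{\widehat s})=\widetilde O(\sqrt{k/n})$.

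**Theorem 4.5.** Fix $\alpha\in(0,1/4]$ and let $d=1$.

(a) For $C\le k\le n$ and any procedure that maps the data to an interval-valued function $\mathcal C$, some distribution has $\mathbb E\,\mathrm{Err}_k(\mathcal C)\ge(\alpha/C)\sqrt{k/n}$.

(b) Fix $\vartheta\in(0,1)$, let $k=\lceil n^\vartheta\rceil$, and let $n$ be large in terms of $\alpha$ and $\vartheta$. For any deterministic $\lambda>0$, let $s_\lambda$ minimize $\widehat{\mathcal L}(s)+\lambda K(s)$ on the whole sample. Then some distribution has
$$\mathbb E\,\mathrm{Err}_k(\mathcal C_{s_\lambda})\ge(k/n)^{1/3}/\log^Cn.$$

In all of these distributions, $(X,Y)$ and $(X,Y^\circ)$ have the same law.

### 4.2 PROOF SKETCH

The proof of Theorem 4.2 has four steps. The appendices contain complete proofs of all statements.

**Step 1: Training leaves nothing to fine-tune.** We track the largest improvement in population loss that any extension can make, net of its penalty. Each stage divides this quantity by three, up to a small additive term.

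**Lemma 4.6.** With probability at least $1-\delta$, every block $B$ that yields a score network satisfies
$$\mathcal L(\widehat s)-\mathcal L(\widehat s\oplus B)\le3\lambda_0\big(K(B)+u\big),\qquad u=\widetilde O(1)+\log(1/\delta).$$

The proof is in Appendix A. Here $\lambda_0=\widetilde O(1/n)$. The size of $\widehat s$, which may be nearly $n$, does not appear.

The argument applies verbatim to least squares with $Y\in[0,1]$ and ReLU networks clipped to $[0,1]$. For an auditor $\phi(x,\widehat f(x))\in[-1,1]$ of size $k$, the update $\widehat f+\theta\phi$ gains at least $2\theta\,\mathbb E[\phi\,(Y-\widehat f)]-\theta^2$. Hence staged least squares is multicalibrated with error $\widetilde O(\sqrt{(k+\log(1/\delta))/n})$. This is a finite-sample counterpart of the theorem of Błasiok et al. (2024).

**Step 2: From a score network to a likelihood.** A network need not be the score of any distribution. Its denoising losses nevertheless define one.

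**Lemma 4.7.** A block of $\widetilde O(1)$ nodes computes, from the output of any score network $s$, logits whose softmax $\nu_x$ satisfies, for all $x$ and $a$,
$$\log\frac1{\nu_x(a)}+\mathrm{TV}(\nu_x,Q_x)\le\ell(x,a;s)+\frac5N.$$

**Step 3: From a likelihood back to a score network.** One attention layer gives the reverse conversion.

**Lemma 4.8.** A block of $\widetilde O(1)$ nodes turns the logits of any distribution $p_x$ on $\mathcal A$ into a score network $s'$ with $\ell(x,a;s')\le\log(1/p_x(a))+b/N$ for all $x$ and $a$.

These lemmas are proved in Appendices B and C.

**Step 4: A failed test would lower the loss.** Tilting $\nu_x$ by a test between Steps 2 and 3 produces a small block, to which Step 1 applies.

**Lemma 4.9.** There are numbers $\varepsilon_k=\widetilde O(\sqrt{(k+\log(1/\delta))/n})$ with $\varepsilon_k^2\ge1/N$ for which the following holds on the event of Lemma 4.6. Let $\psi(x,a)\in[0,1]$ be computed by $k$ nodes from the inputs, the nodes of $\widehat s$, and $\nu_x$. Put $\bar\psi(x)=\sum_a\nu_x(a)\psi(x,a)$. Then
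$$\mathbb E\,\mathrm{TV}(\nu_X,Q_X)\le\varepsilon_k^2,\qquad \big|\mathbb E\psi(X,A)-\mathbb E\bar\psi(X)\big|\le2\varepsilon_k\sqrt{\mathbb E\bar\psi(X)}+2\varepsilon_k^2.$$

The proof is in Appendix D. Appendix E deduces Theorems 4.2 and 4.3 by choosing the test. Appendices F and G prove Theorems 4.4 and 4.5.

## 5 CONCLUSION AND LIMITATION

Denoising score matching can calibrate a diffusion model without learning the conditional distribution. Run in stages, it reaches the optimal rate for all small-network groups at once.

The results are statistical. As in [CDM], we assume that the training objective is minimized globally. The grid sizes and logarithmic factors are far from practical, and the best exponent for plain networks remains open.

The restriction on the response dimension is substantive. Suppose $Y$ is a long random string and $X$ is its image under a one-way function. A small consistency test then accepts real pairs and rejects almost all pairs from any efficient sampler. Under standard cryptographic assumptions, Lemma 4.9 therefore has no efficient analogue for high-dimensional responses.

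## REFERENCES

[CDM] Capturing uncertainty in regression via conditional diffusion models. Manuscript.

Z. Allen-Zhu. How to make the gradients small stochastically. NeurIPS, 2018.

F. Areces, C. Cheng, J. Duchi, R. Kuditipudi. Two fundamental limits for uncertainty quantification in predictive inference. COLT, 2024.

J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. NeurIPS, 2007.

K. Bairaktari, J. Wu, Z. S. Wu. Kandinsky conformal prediction. arXiv:2502.17264, 2025.

R. F. Barber, E. Candès, A. Ramdas, R. Tibshirani. The limits of distribution-free conditional predictive inference. *Information and Inference*, 2021.

A. Barron, T. Cover. Minimum complexity density estimation. *IEEE Trans. Inf. Theory*, 1991.

J. Błasiok, P. Gopalan, L. Hu, A. T. Kalai, P. Nakkiran. Loss minimization yields multicalibration for large neural networks. ITCS, 2024. arXiv:2304.09424.

X. Cao, S. Vempala. Provable long-range benefits of next-token prediction. Preprint, 2025.

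J. Chang, Y. Jiao, L. Kang, J. Shi. Deep bootstrap. arXiv:2602.10587, 2026.

N. Collina, J. Lu, G. Noarov, A. Roth. The sample complexity of multicalibration. arXiv:2604.21923, 2026.

J. Duchi. A few observations on sample-conditional coverage in conformal prediction. arXiv:2503.00220, 2025.

C. Dwork, M. Kim, O. Reingold, G. Rothblum, G. Yona. Outcome indistinguishability. STOC, 2021.

V. Feldman, T. Koren, K. Talwar. Private stochastic convex optimization: optimal rates in linear time. STOC, 2020.

D. Foster et al. The complexity of making the gradient small in stochastic convex optimization. COLT, 2019.

H. Fu, Z. Yang, M. Wang, M. Chen. Unveil conditional diffusion models with classifier-free guidance: a sharp statistical theory. Preprint, 2024.

I. Gibbs, J. Cherian, E. Candès. Conformal prediction with conditional guarantees. *JRSS B*, 2025.

X. Han, H. Zheng, M. Zhou. CARD: classification and regression diffusion models. NeurIPS, 2022.

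Ú. Hébert-Johnson, M. Kim, O. Reingold, G. Rothblum. Multicalibration. ICML, 2018.

C. Jung, G. Noarov, R. Ramalingam, A. Roth. Batch multivalid conformal prediction. ICLR, 2023.

M. Kim, C. Kern, S. Goldwasser, F. Kreuter, O. Reingold. Universal adaptability. *PNAS*, 2022.

A. Li et al. Your diffusion model is secretly a zero-shot classifier. ICCV, 2023.

A. Montanari. Sampling, diffusions, and stochastic localization. Preprint, 2023.

G. Noarov, A. Roth. Optimal deterministic multicalibration and omniprediction. arXiv:2606.20557, 2026.

J. Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU activation function. *Ann. Statist.*, 2020.

Y. Song, C. Durkan, I. Murray, S. Ermon. Maximum likelihood training of score-based diffusion models. NeurIPS, 2021.

R. Tang, L. Lin, Y. Yang. Conditional diffusion models are minimax-optimal and manifold-adaptive for conditional distribution estimation. ICLR, 2025.

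S. Verdú. Mismatched estimation and relative entropy. *IEEE Trans. Inf. Theory*, 2010.

V. Vovk. Conditional validity of inductive conformal predictors. ACML, 2012.

## A PROOF OF LEMMA 4.6

All blocks in this proof yield score networks. Define
$$\Delta_\lambda(s)=\sup_B\{\mathcal L(s)-\mathcal L(s\oplus B)-\lambda K(B)\}\in[0,b].$$

Given $s$ and $B$, let $B^{\rm mid}$ extend $B$ by nodes that clip the outputs of $s$ and $s\oplus B$ and average them. Only boundedly many of the new operands reach back across $B$. So
$$K(B^{\rm mid})\le K(B)+C\log(2+|B|)+\widetilde O(1)\le2K(B)+\kappa$$
for some $1\le\kappa=\widetilde O(1)$. Put $u=\kappa+\log(2R/\delta)$.

Fix a stage $i$ and condition on the earlier batches. Abbreviate $s=s_{i-1}$, $\lambda=\lambda_{i-1}$ and $\Delta=\Delta_\lambda(s)$. We show that with probability at least $1-\delta/R$,
$$\Delta_{\lambda_i}(s_i)\le(\Delta+\lambda u)/3. \tag{A.1}$$
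Let $g(B)=\mathcal L(s\oplus B)-\mathcal L(s)$, and let $\widehat g(B)$ be its empirical version on batch $i$. Put $T(B)=g(B)+\lambda K(B)+\Delta$, which is nonnegative by the definition of $\Delta$.

**Variance.** For fixed $(x,a)$, the loss (3.1) is a squared Hilbert norm $\|s-\xi\|^2\le b$. With $s'=s\oplus B$, this gives
$$|\ell(s')-\ell(s)|\le2\sqrt b\,\|s'-s\|,\qquad \tfrac14\|s'-s\|^2=\tfrac12\ell(s)+\tfrac12\ell(s')-\ell(s\oplus B^{\rm mid}).$$
Also $-g(B^{\rm mid})\le\Delta+\lambda(2K(B)+u)$. Writing $t=K(B)+u$, we obtain
$$v(B):=\mathbb E(\ell(s')-\ell(s))^2\le16b\big(\tfrac12g(B)-g(B^{\rm mid})\big)\le24b\big(T(B)+\Delta+\lambda t\big).$$

**Deviation.** Apply Bernstein's inequality to each nonempty block and take a union bound using (3.3). With probability at least $1-2e^{-u}\ge1-\delta/R$, every $B$ satisfies
$$|\widehat g(B)-g(B)|\le\sqrt{\frac{2v(B)t}{n_0}}+\frac{4bt}{3n_0}\le\frac{\eta\,v(B)}{24b}+\frac{14bt}{\eta n_0},\qquad\eta=\frac1{32R}.$$
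Since $\lambda\ge14b/(\eta^2n_0)$, the right side is at most $\eta(T(B)+\Delta+2\lambda t)$.

Now define
$$\Phi(B)=g(B)+\lambda_iK(B)+\Delta=T(B)+\lambda K(B)/R\ \ge0,$$
and define $\widehat\Phi$ with $\widehat g$ in place of $g$. The increase of the penalty absorbs the term $2\eta\lambda K(B)$, and we get
$$|\widehat\Phi(B)-\Phi(B)|\le\big(\Phi(B)+\Delta+\lambda u\big)/16\qquad\text{for all }B. \tag{A.2}$$

**Contraction.** Let $\Phi^*=\inf_B\Phi(B)\le\Phi(\emptyset)=\Delta$. Since $B_i$ minimizes $\widehat\Phi$, two uses of (A.2) give
$$15\,\Phi(B_i)\le17\,\Phi^*+2(\Delta+\lambda u).$$
Thus $\Phi(B_i)-\Phi^*\le(4\Delta+2\lambda u)/15$. Every extension of $s_i$ is also an extension of $s$, and $K$ is additive. Therefore
$$\Delta_{\lambda_i}(s_i)=\sup_B\{\Phi(B_i)-\Phi(B_i\oplus B)\}\le\Phi(B_i)-\Phi^*,$$
which proves (A.1).

With probability at least $1-\delta$, (A.1) holds at every stage. Since $\lambda_R\le3\lambda_0$ and $3^{-R}b\le b/n\le\lambda_0$, iteration gives
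$$\Delta_{\lambda_R}(\widehat s)\le3^{-R}b+\lambda_Ru/2\le3\lambda_0u.$$
The lemma follows from the definition of $\Delta_{\lambda_R}$. $\square$

## B PROOF OF LEMMA 4.7

**Fixed arrays.** Suppose the entries of an array can be computed to $O(\log N)$ binary digits from their indices, in time polynomial in $\log N$. Then $\widetilde O(1)$ nodes produce the array to that precision.

Indeed, after scaling and shifting, the indices are nonnegative integers with $O(\log N)$ bits. For an integer $v$,
$$\mathbf 1\{v\ge2^i\}=\mathrm{ReLU}(v-2^i+1)-\mathrm{ReLU}(v-2^i),$$
so the bits can be extracted one at a time. The operation $1-U\odot U'$ is a NAND gate. By broadcasting, a single Boolean circuit of size polynomial in $\log N$ computes all entries at once.

**The block.** Let $s_t$ be the clipped output at the token $t=(z,j)$. Then
$$\ell(x,a;s)=\sum_{t\in\mathcal G}\big(H^{(0)}_{at}s_t^2-2H^{(1)}_{at}s_t+H^{(2)}_{at}\big),\qquad H^{(i)}_{at}=\frac{\mathbb E\big[\xi^i\,\mathbf 1\{[\gamma_ja+\sqrt{\gamma_j}\xi]=z\}\big]}{2j}.$$
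The entries $H^{(i)}_{at}$ are explicit in the Gaussian density and distribution function, so they form fixed arrays. Compute them to accuracy $N^{-14}$. Since $|\mathcal G|\le5N^{11}$, matrix products give a column $\widetilde\ell$ with $|\widetilde\ell(a)-\ell(x,a;s)|\le1/N$. Set $\nu_x=\mathrm{softmax}(-\widetilde\ell)$.

**The inequality.** Fix $x$ and $a$. Given $A=a$, the chain $(Z_{\gamma_j})_{j\le J}$ has Gaussian increments with mean $a/N$ and variance $1/N$. By the chain rule, its relative entropy with respect to the sampler (3.2) is
$$\frac1{2N}\sum_{j=0}^{J-1}\mathbb E\big(D_j(Z_{\gamma_j})-a\big)^2=\ell(x,a;s)+\frac{a^2}{2N}.$$
Its endpoint $Z_\Gamma/\Gamma$ rounds to $a$ with probability $1-\pi$, where $\pi\le2e^{-N/8}$. Let $h$ be the binary entropy function. Data processing gives
$$\ell(x,a;s)+\frac1{2N}\ge(1-\pi)\log\frac1{Q_x(a)}-h(\pi).$$
Since $q^{1-\pi}\le q+\pi$ for $q\in[0,1]$, it follows that $e^{-\widetilde\ell(a)}\le e^{2/N}(Q_x(a)+N^{-2})$.

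Summing over $a$ shows that $\sigma:=3/N-\log\sum_ae^{-\widetilde\ell(a)}$ is nonnegative. Moreover, $e^{-\sigma}\nu_x(a)\le Q_x(a)+N^{-2}$. Hence
$$\mathrm{TV}(\nu_x,Q_x)=\sum_a(\nu_x(a)-Q_x(a))_+\le\sigma+\frac1N,\qquad \log\frac1{\nu_x(a)}\le\ell(x,a;s)+\frac4N-\sigma.$$
Adding the two bounds completes the proof. $\square$

## C PROOF OF LEMMA 4.8

Fix $x$ and write $p=p_x$. Define
$$\Psi(z,\gamma)=\log\sum_{a'}p(a')e^{a'z-a'^2\gamma/2},\qquad m=\partial_z\Psi,\qquad v=\partial_z^2\Psi.$$
Here $m$ and $v$ are the mean and variance of a distribution on $\mathcal A$, so $m\in[0,1]$ and $v\le1/4$. One softmax and one matrix product compute $m$ at all tokens. The block outputs $\rho_j(z-\gamma_jm(z,\gamma_j))$, where $\rho_j$ is a fixed array within $N^{-6}$ of $\gamma_j^{-1/2}$.

**Continuous time.** Fix $a$ and let $Z_\gamma=\gamma a+W_\gamma$. Since $\partial_\gamma\Psi=-(v+m^2)/2$, Itô's formula gives
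$$d\Psi=m\,dZ-\tfrac12m^2\,d\gamma,\qquad dm=v\,(dZ-m\,d\gamma).$$
Put $\mathcal E(\gamma)=\mathbb E(m(Z_\gamma,\gamma)-a)^2$. The first identity yields
$$\mathbb E\Psi(Z_\Gamma,\Gamma)=\frac{a^2\Gamma}2-\frac12\int_0^\Gamma\mathcal E.$$
Keeping only the term $a'=a$ in $\Psi$ shows that the left side is at least $\log p(a)+a^2\Gamma/2$. Hence $\frac12\int_0^\Gamma\mathcal E\le\log(1/p(a))$.

The second identity yields $\mathcal E'=\mathbb E[v^2-2v(m-a)^2]\ge-\mathcal E/2$. Comparing the left Riemann sum with the integral gives
$$\ell_*:=\frac1{2N}\sum_{j=1}^{J-1}\mathcal E(\gamma_j)\le e^{1/(2N)}\log\frac1{p(a)}. \tag{C.1}$$

**Rounding and clipping.** The quantity $\ell_*$ is the loss of the ideal prediction $(z-\gamma_jm)/\sqrt{\gamma_j}$, which is $N^2$-Lipschitz in $z$.

On the event $|\xi|\le r$, the input $\gamma_ja+\sqrt{\gamma_j}\xi$ lies in $[-2\Gamma,2\Gamma]$. The block's output is then within $2N^{-2}$ of the ideal prediction, and clipping cannot increase its distance from $\xi$. Off this event the error is at most $2|\xi|$, and $\mathbb E[4\xi^2\mathbf 1\{|\xi|>r\}]\le N^{-4}$.

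By Minkowski's inequality, $\ell'=\ell(x,a;s')$ satisfies $\sqrt{\ell'}\le\sqrt{\ell_*}+3N^{-2}\sqrt{\log J}$. Combining this with $\ell'\le b$ and (C.1) gives
$$\log\frac1{p(a)}\ge e^{-1/(2N)}\ell'-6N^{-2}\sqrt{b\log J}\ge\ell'-\frac bN.\qquad\square$$

## D PROOF OF LEMMA 4.9

We may assume $k\le n$, since otherwise we can take $\varepsilon_k\ge1$. Let $\theta\in[-1,1]$ be a multiple of $1/N$. Append to $\widehat s$ the block of Lemma 4.7, then the test, then the block of Lemma 4.8 applied to the logits $-\widetilde\ell+\theta\psi$.

The combined block $B$ has $k+\widetilde O(1)$ nodes. Since $|\widehat s|\le n$, each node costs $\widetilde O(1)$, and so $K(B)=\widetilde O(k)$.

The tilted distribution is $p_x\propto\nu_xe^{\theta\psi}$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives
$$\log\sum_a\nu_x(a)e^{\theta\psi(x,a)}\le(\theta+\theta^2)\bar\psi(x).$$
Lemmas 4.7 and 4.8 therefore imply
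$$\ell(x,a;\widehat s)-\ell(x,a;\widehat s\oplus B)\ge\mathrm{TV}(\nu_x,Q_x)+\theta(\psi-\bar\psi)-\theta^2\bar\psi-\frac{b+5}N.$$
Take expectations and apply Lemma 4.6. Rounding $\theta$ costs at most $3/N$, so for all real $\theta\in[-1,1]$,
$$\mathbb E\,\mathrm{TV}(\nu_X,Q_X)+\theta\,\mathbb E(\psi-\bar\psi)-\theta^2\,\mathbb E\bar\psi\le3\lambda_0(K(B)+u)+\frac{b+8}N.$$
Let $\varepsilon_k^2$ be a uniform upper bound on the right side. The choice $\theta=0$ gives the first claim. The choices $\theta=\pm\min\{1,\varepsilon_k/\sqrt{\mathbb E\bar\psi}\}$ give the second. $\square$

## E PROOFS OF THEOREMS 4.2 AND 4.3

All tests below have at most $k'=2k+\widetilde O(1)$ nodes and satisfy $0\le\psi\le w$. Let $\zeta$ be the power of two in $[\varepsilon_{k'}/\sqrt{\mu_w},\,2\varepsilon_{k'}/\sqrt{\mu_w})$. Then $\zeta\ge1/N$, and we may assume $\zeta\le1$. Since $\mathbb E\bar\psi\le\mu_w$, Lemma 4.9 gives
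$$\mathbb E_w\mathrm{TV}(\nu_X,Q_X)\le\zeta^2,\qquad |\mathbb E(\psi-\bar\psi)|\le4\zeta\mu_w. \tag{E.1}$$

**Proof of Theorem 4.2.** By monotonicity, it suffices to treat $\tau$ a multiple of $1/N$. Let $G_x$ be the distribution function of the dithered version of $\nu_x$:
$$G_x(a+v/N)=\sum_{a'<a}\nu_x(a')+v\,\nu_x(a),\qquad v\in[0,1].$$
Put $\varphi(y)=\min\{1,(\tau+\zeta-y)_+/\zeta\}$ and
$$\psi(x,a)=\frac{w(x)}N\sum_{v\in\mathcal A}\varphi\big(G_x(a+v/N)\big). \tag{E.2}$$
The mask $\mathbf 1\{a'<a\}$ is a fixed array, so this test has the stated size.

Since $\varphi$ is monotone with values in $[0,1]$, the average over $v$ is within $1/N$ of the corresponding integral. Also, $G_x$ maps the dithered version of $\nu_x$ to the uniform law. Hence
$$\Big|\frac{\mathbb E\psi}{\mu_w}-\mathbb E_w\varphi(G_X(Y^\circ))\Big|\le\frac1N,\qquad \Big|\frac{\mathbb E\bar\psi}{\mu_w}-\int_0^1\varphi\Big|\le\frac1N,\qquad \Big|\int_0^1\varphi-\tau\Big|\le\zeta.$$
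Furthermore, $|\varphi\circ F_x-\varphi\circ G_x|\le\mathrm{TV}(\nu_x,Q_x)/\zeta$. Together with (E.1), these bounds give
$$|\mathbb E_w\varphi(F_X(Y^\circ))-\tau|\le8\zeta.$$
The upper bound in (4.1) follows from $\mathbf 1\{y\le\tau\}\le\varphi(y)$. The lower bound follows by using $\tau-\zeta$ in place of $\tau$, and is trivial when $\tau<\zeta$.

Finally, $F_X(\widetilde Y_{(i)})$ is a uniform order statistic with mean $i/(M+1)$, independent of $(X,Y^\circ)$. Averaging (4.1) over its value bounds $|\mathbb P_w[Y^\circ\le\widetilde Y_{(i)}]-i/(M+1)|$. Apply this with $i=l$ and $i=M+1-l$, noting that ties have probability zero. $\square$

**Proof of Theorem 4.3.** Take $\psi=w\phi$ with $\phi=\min\{1,N^2(p_x-\nu_x)_+\}$. Then
$$\mathrm{TV}(p_x,\nu_x)-\frac1N\le\sum_a(p_x-\nu_x)\phi\le\mathrm{TV}(p_x,P_x)+\sum_a(P_x-\nu_x)\phi.$$
By (E.1), the last sum has $\mathbb E_w$-mean at most $4\zeta$. The triangle inequality along $P_x,p_x,\nu_x,Q_x$ proves the first claim.

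For the second claim, constants and logarithmic exponents may depend on the model. A cube of side $O(\sqrt{\log n})$ contains $X$ with probability at least $1-1/n$. Let $\eta=n^{-\beta/(2\beta+d)}$.

By Theorem 5 of Schmidt-Hieber (2020), after rescaling, a function of bounded $\beta$-Hölder norm on this cube is uniformly within $\eta$ of a ReLU network of depth $O(\log n)$ with $\eta^{-d/\beta}(\log n)^{O(1)}$ nonzero bounded weights. Rounding the weights to $O(\log^2n)$ bits adds an error of at most $1/n$.

Approximate $f$ and $g^{-2}$ in this way by $\widetilde f$ and $\widetilde v$. Let $p_x$ have logits $-\widetilde v(x)\big(r(a-\tfrac12)-\widetilde f(x)\big)^2/2$. On the cube, the two underlying Gaussian laws are $O(\eta)$ apart in total variation. Discretization and truncation add $O(r/N)$. Now apply the first claim with $w\equiv1$, $\delta=1/n$ and $k=\eta^{-d/\beta}(\log n)^{O(1)}$. $\square$

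## F PROOF OF THEOREM 4.4

The modified penalty still satisfies (3.3). Appendix A therefore applies with $\kappa=N^C+\widetilde O(1)$. It remains to implement the block of Appendix D, for the tests (E.2), with plain nodes.

**Reading the output.** Each stage has $K(B_i)\le b/\lambda_0$. So at most $1+Rb/(\lambda_0N|\mathcal G|)$ nodes of $\widehat s$ depend on $(z,j)$. Copy each such node once per token, with the token's coordinates supplied as constants. This uses at most $Rb/(\lambda_0N)+N^C$ scalar nodes and makes all clipped outputs of $\widehat s$ available as scalars.

**Computing the new output.** The map from these scalars and $w(x)$ to the new outputs is a composition of boundedly many layers, each of width at most $N^C$. Each layer is one of the following:

- an affine map with coefficients bounded by $N^C$;
- a maximum;
- an entrywise $N^C$-Lipschitz function of one variable on an interval of length at most $N^C$.

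To see this, write products through squares. For a softmax, subtract the maximum, exponentiate, and multiply by the reciprocal of the sum, which lies in $[1,N]$.

ReLU nodes compute maxima exactly. Round the affine coefficients, and replace each function of one variable by a piecewise linear interpolant. Errors grow by at most a factor $N^C$ per layer, so $N^{C'}$ nodes give new outputs $o_t\in[-r,r]$ to accuracy $N^{-2}$. This changes the loss by at most $1/N$. The expression
$$\sum_{t=(z_t,j_t)\in\mathcal G}\mathrm{ReLU}\big(o_t+r-2rN^4(|z-z_t|+|j-j_t|)\big)-r$$
equals $o_t$ at the token $t$, which completes the block.

The total description length is $\widetilde O\big(k+N^C+Rb/(\lambda_0N)\big)$. The proof of Theorem 4.2 thus goes through with
$$\varepsilon_k^2=\widetilde O\Big(\frac{k+N^C+\log(1/\delta)}n+\frac1N\Big).$$
Take $c_0=1/(C+1)$ and $c_1=c_0/2$. $\square$

## G PROOF OF THEOREM 4.5

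**A family of distributions.** Fix disjoint intervals $I_1<I_2<I_3$, each a union of grid cells. Let $m=\lfloor k/C\rfloor$ and $\rho\in(0,1]$. Draw $\omega$ uniformly from $\{1,2,3\}^m$, and let $X$ be uniform on $\{1,\dots,m\}$. Given $X=x$, choose the index $\omega_x$ with probability $\rho$, and a uniform index otherwise. Draw $Y$ uniformly from the chosen interval.

We claim that any random interval function $\mathcal C$ with mutual information $\mathsf I(\omega;\mathcal C)\le m/18$ satisfies
$$\mathbb E\,\mathrm{Err}_k(\mathcal C)\ge\rho\alpha/24. \tag{G.1}$$

Fix $x$, and let $d_i$ be the fraction of $I_i$ covered by $\mathcal C(x)$, minus $1-\alpha$. An interval either misses one of $I_1,I_3$ or contains $I_2$. So $\max_i|d_i|\ge\alpha$.

If $\omega_x=i$, the coverage error at $x$ is $t_i=(1-\rho)\bar d+\rho d_i$, where bars denote averages over $i$. Since $\bar t=\bar d$, some index $i^*_x$ determined by $\mathcal C$ has $|t_{i_x^*}|\ge\rho\alpha/2$. Pinsker's inequality and $\sum_x\mathsf I(\omega_x;\mathcal C)\le\mathsf I(\omega;\mathcal C)$ give
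$$\frac1m\sum_x\mathbb P[\omega_x=i^*_x]\ge\frac13-\sqrt{\frac1{36}}=\frac16.$$
The expected mean absolute error is therefore at least $\rho\alpha/12$. Either the points with positive error or those with negative error carry at least half of the total. Every subset of $\{1,\dots,m\}$ is represented by a sum of hat functions with $O(m)$ nodes, and $\sqrt{\mu_w}\ge\mu_w$. This proves (G.1).

**Part (a).** Take the first three quarters of $[0,1)$ as the intervals. The law of the index has $\chi^2$-divergence $2\rho^2$ from uniform, so $\mathsf I(\omega;\text{data})\le2n\rho^2$. Apply (G.1) with $\rho^2=m/(36n)$.

**Part (b).** Put $\lambda_*=k^{-1/3}n^{-2/3}$. Let $n_x$ be the number of observations at $x$, and $\widehat P_x$ the empirical law of $A$ there. Let $\widehat H$ be the empirical conditional entropy of $A$ given $X$. Averaging Lemma 4.7 over the sample gives, for every score network $s$,
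$$\sum_x\frac{n_x}n\Big(\mathrm{KL}(\widehat P_x\|\nu_x)+\mathrm{TV}(\nu_x,Q_x)\Big)\le\widehat{\mathcal L}(s)-\widehat H+\frac5N. \tag{G.2}$$

*Case 1: $\lambda\ge\lambda_*$ (underfitting).* Use the family above, with three single cells as the intervals. By Lemma 4.8, some network with $K=\widetilde O(1)$ has loss at most $\log3+\widetilde O(1/N)$ on these cells. Bounding relative entropy by $\chi^2$-divergence gives
$$\mathbb E(\log3-\widehat H)\le3\,\mathbb E\sum_x\frac{n_x}n\big\|\widehat P_x-\text{uniform}\big\|_2^2\le2\rho^2+\frac{3m}n.$$
By (3.3), the entropy of $s_\lambda$ is at most $\mathbb E K(s_\lambda)$. Optimality of $s_\lambda$ and (G.2) then give
$$\mathsf I(\omega;s_\lambda)\le\mathbb E K(s_\lambda)\le\widetilde O(1)+\frac{2\rho^2+3m/n+\widetilde O(1/N)}{\lambda_*}.$$
With $\rho^2=\lambda_*m/72$, the right side is $m/36+o(m)$. Since $\rho\asymp(k/n)^{1/3}$, (G.1) proves the claim.

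*Case 2: $\lambda<\lambda_*$ (overfitting).* Now let $m=\lfloor1/(\lambda_*\log^{C'}n)\rfloor$ for a large absolute constant $C'$. Draw the law of $(X,A)$ uniformly from the simplex on $\{1,\dots,m\}\times\{0,1-1/N\}$, and let $Y$ be uniform within its cell. We show that even marginal coverage fails.

The training coverage is nearly nominal. Indeed, optimality gives $\widehat{\mathcal L}(s_\lambda)-\widehat{\mathcal L}(s_\lambda\oplus B)\le\lambda_*K(B)$. For $w\equiv1$, the blocks used to prove Theorem 4.2 read only the inputs and the last node of $s_\lambda$, so they have $K=\widetilde O(1)$. That proof, applied to the empirical law of $(X,A)$, shows that the dithered training coverage is
$$\widehat c=1-\alpha+\widetilde O(\sqrt{\lambda_*}).$$

If $Q_x$ gives mass $v$ to an end cell, the interval covers the fraction
$$\chi(v)=\frac{\big|[0,v]\cap[\alpha/2,1-\alpha/2]\big|}{v},\qquad\chi(0)=0,$$
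of that cell. The function $\chi$ is $(2/\alpha)$-Lipschitz, and
$$1-\alpha-\tfrac12\big(\chi(q)+\chi(1-q)\big)\ge\alpha(1-2q)^2. \tag{G.3}$$
For $q\in[\alpha/2,1-\alpha/2]$, the left side equals $\alpha(1-2q)^2/(4q(1-q))$. Otherwise it is at least $\frac12-\alpha\ge\alpha$.

The posterior mean of the probability of a pair $(x,a)$ is its count plus one, divided by $n+2m$. Hence
$$\mathbb E[\text{test coverage}\mid\text{data}]=\frac{n\widehat c+2m(1-\alpha-S)}{n+2m}, \tag{G.4}$$
where
$$S=\frac1m\sum_x\Big(1-\alpha-\tfrac12\chi(Q_x(0))-\tfrac12\chi(Q_x(1-1/N))\Big).$$

It remains to bound $\mathbb ES$ from below. Put $q_x=\widehat P_x(0)$ and $t_x=\mathrm{TV}(Q_x,\widehat P_x)$, taking $\widehat P_x$ to be the point mass at $0$ if $n_x=0$.

A lookup table for the logits $\log(\widehat P_x(a)+N^{-2})$, followed by Lemma 4.8, has $K=\widetilde O(m)$ and training loss at most $\widehat H+\widetilde O(1/N)$. For $C'$ large, it follows that $\widehat{\mathcal L}(s_\lambda)\le\widehat H+o(1)$ for every sample. Then (G.2) and Pinsker's inequality give $\sum_x(n_x/n)t_x=o(1)$, uniformly over samples.

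Under the prior, the counts are uniform over all ways of writing $n$ as an ordered sum of $2m$ nonnegative integers. This has two consequences.

- Given $n_x\ge1$, the frequency $q_x$ is uniform on $\{0,1/n_x,\dots,1\}$. So $\mathbb E(1-2q_x)^2\ge1/3$.
- Each count has a nonincreasing mass function bounded by $2m/n$. So $\mathbb P[n_x\le\eta n/m]\le2\eta+2m/n$ for every $\eta>0$.

The second fact gives $\mathbb E\,m^{-1}\sum_xt_x\le2\eta+o(1)$ for each fixed $\eta$, so this expectation tends to zero. By (G.3) and the Lipschitz bound on $\chi$, we get $\mathbb ES\ge\alpha/3-o(1)$.

By (G.4), the expected coverage falls below $1-\alpha$ by at least $\alpha m/(2n)-\widetilde O(\sqrt{\lambda_*})$. Here $m/n\asymp(k/n)^{1/3}/\log^{C'}n$, while $\sqrt{\lambda_*}=(k/n)^{1/3}k^{-1/2}$ is polynomially smaller. Some distribution in the support of the prior has at least the average error, which completes the proof. $\square$
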